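# The Number of Power Flow Solutions on Three-phase Networks with Delta Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known counts of power flow solutions assume that every load sits between one node and ground, which fails for delta connections. This paper gives the exact number of complex solutions, at generic injections, for every reciprocal network of wye and delta constant-power devices that is energized at no load. For generic admittances, the number is determined by the topology and by one chromatic polynomial per bus, and on radial networks it takes linearly many arithmetic operations to compute. A single line has 20 solutions with a wye device, 14 with a delta device and 194 with both. All 14 delta solutions can be physical, even in a perfectly balanced system. With both connections, the physical solutions alone can exceed the classical bound for the single-phase equivalent circuit.

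## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal G$ | Network graph on buses $0,\dots,n$, with slack bus $0$ |
| $y_{jk},\ y_j,\ Y$ | Line, shunt and network admittance matrices |
| $\mathcal D_j,\ \mathcal D,\ m$ | Legs at bus $j$, all legs, and their number |
| $\gamma_e,\ u_e,\ I_e,\ s_e$ | Connection vector, voltage, current and power of leg $e$ |
| $w,\ Z$ | No-load leg voltages and leg impedance matrix |
| $\chi_j(q)$ | Connection polynomial of bus $j$ |
| $N,\ N_{\mathcal G}$ | Solution counts for given and for generic admittances |
| $x^+,\ x^-$ | $\max(x,0)$ and $\max(-x,0)$ |

## I. Introduction

The power flow equations usually have many solutions. Their number bounds how many equilibria a network has, and it sets the cost of homotopy methods that compute all of them. For a single-phase network with $n$ non-slack buses, there are at most $\binom{2n}{n}$ isolated complex solutions. Baillieul and Byrnes [1] proved this for lossless PV networks, and Li, Sauer and Yorke [2] for lossy PQ networks.

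Later work brought in the topology [3], [4]. The closest result to ours is that of Chen and Mehta [5]. They showed that the maximum over all admittance matrices on a graph, symmetric or not, is a mixed volume, and bounded it by the volume of an adjacency polytope. Combinatorial formulas for that volume, in terms of draconian sequences and matchable sets, appear in [6], [7].

These results apply to three-phase networks with only wye connections, since each bus-phase pair can be treated as a bus. A delta device instead fixes the power across a *difference* of two voltages, and the three differences are linearly dependent. Building on [8], Zhou, Zamzam, Low and Sidiropoulos [9] study optimal power flow with both connections at every bus and recover operating points from rank-1 solutions of a semidefinite relaxation. They note that their power flow equations may have several solutions. Uniqueness near the nominal voltage is studied in [10], and examples of non-uniqueness appear in [11]. To our knowledge, it has not been asked how many solutions these equations have.

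We answer this question as follows.

1. For any reciprocal network that is energized at no load, the number of complex solutions is a signed count of pairs of sets of legs, selected by a linear-algebra test (Theorem 1). The admittances need not be generic, so transposed lines and networks without shunts are covered. We know of no such formula even for single-phase networks.
2. For generic admittances on any graph, the count is expressed through chromatic polynomials (Theorem 2). The sharp replacement for $\binom{2n}{n}$ is the sum of the squared coefficients of their product (Corollary 1).
3. On radial networks, one backward sweep computes the count (Theorem 3).
4. For a single delta device the count is attained by physical solutions (Theorem 4). With both connections, the classical bound fails for physical solutions (Theorem 5).

The idea is that reciprocity turns the equations, once the admittances are no longer conjugated, into the critical point equations of a logarithmic potential. A theorem on Hadamard products [12] shows that removing the conjugation preserves the count. The critical points are then counted using the theorem of Varchenko [13] and Orlik and Terao [14]. The role of chromatic polynomials was suggested by Huh's interpretation of their coefficients as degrees of a gradient map [15].

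Section II sets up the model and Section III counts the complex solutions. Section IV treats physical solutions, and Section V evaluates the formulas on small feeders.

## II. System Model

### A. Network Structure

We use the model of [8], [9] with fixed injections, and allow $\mathcal G$ to be any connected graph. Bus $j$ has voltage $V_j\in\mathbb C^3$. The slack voltage $V_0=V_{\rm ref}$ has distinct nonzero entries. The matrix $Y$ has blocks
$$Y_{jj}=y_j+\sum_{k\sim j}y_{jk},\qquad Y_{jk}=Y_{kj}=-y_{jk}\quad (j\sim k),$$
and all other blocks are zero. The network is *reciprocal*, meaning that every $y_j$ and $y_{jk}$ is a complex symmetric $3\times3$ matrix.

The devices at bus $j\ge1$ form a set $\mathcal D_j$ of *legs*. Each leg $e$ has a connection vector $\gamma_e\in\mathbb R^3$. For a wye leg it is a standard basis vector, and for a delta leg it is a row of
$$\Gamma=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix}.$$
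Any subset of the six legs may be present at a bus, and there are $m\ge1$ legs in total. Leg $e\in\mathcal D_j$ has voltage $u_e=\gamma_e^{\mathsf T}V_j$, and it injects current $I_e$ and power $s_e\neq0$. The power flow equations are
$$(YV)_j=\sum_{e\in\mathcal D_j}\gamma_eI_e\quad(j\ge1),\qquad u_e\bar I_e=s_e\quad(e\in\mathcal D).\tag{1}$$
When no phase voltage vanishes, these are equivalent to the equations of [9], up to the sign convention for delta legs.

### B. Complex Solutions

As in [2], [5], we replace $\bar V,\bar I$ by independent unknowns $\tilde V,\tilde I$, with $\tilde V_0=\bar V_{\rm ref}$ and $\tilde u_e=\gamma_e^{\mathsf T}\tilde V_j$:
$$(YV)_j=\sum_{e\in\mathcal D_j}\gamma_eI_e,\quad(\bar Y\tilde V)_j=\sum_{e\in\mathcal D_j}\gamma_e\tilde I_e,\quad u_e\tilde I_e=s_e,\quad\tilde u_eI_e=\bar s_e.\tag{2}$$
The solutions of (2) are the *complex solutions*. Those with $\tilde V=\bar V$ solve (1) and are called *physical*.

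Let $Y_{LL}$ be the block of $Y$ on the non-slack buses, and $Y_{L0}$ the block coupling them to the slack bus. Let $G\in\mathbb R^{3n\times m}$ have columns $\gamma_e$, each placed at its bus. Put
$$Z=G^{\mathsf T}Y_{LL}^{-1}G,\qquad w=-G^{\mathsf T}Y_{LL}^{-1}Y_{L0}V_{\rm ref}.$$

**Assumption 1.** The network is energized at no load: $Y_{LL}$ is invertible and every $w_e$ is nonzero.

Reciprocity gives $Z=Z^{\mathsf T}$. Eliminating the voltages from (2) leaves
$$(w+ZI)\circ\tilde I=s,\qquad(\bar w+\bar Z\tilde I)\circ I=\tilde s,\tag{3}$$
where $\circ$ is the entrywise product and $\tilde s=\bar s$.

A statement holds *generically* if it holds outside the zero set of a nonzero polynomial. For injections, this is a polynomial in $(s,\bar s)$. A nonzero polynomial in $(s,\tilde s)$ stays nonzero when $\tilde s=\bar s$, so we may treat $s$ and $\tilde s$ as independent.

The left side of (3) is a polynomial map from $\mathbb C^{2m}$ to itself. For generic injections, (3) therefore has a constant finite number $N$ of solutions, all nonsingular.

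## III. Main Results

### A. Arbitrary Admittances

We use two results from the literature. Below, $\operatorname{Eu}$ denotes the Euler characteristic.

**Fact A** ([12, Theorem 1.3]). Let $U,U'\subseteq\mathbb C^d$ be linear subspaces, and let $p\in\mathbb C^d$ be generic. Count the pairs $(x,x')\in U\times U'$ with $x\circ x'=p$, modulo $(x,x')\sim(tx,x'/t)$. This number depends only on the matroids of $U$ and $U'$, that is, on which sets of coordinates are linearly independent on each space.

**Fact B** ([13], [14]). Let $g_1,\dots,g_r$ be nonzero affine functions on $\mathbb C^m$ whose gradients span $\mathbb C^m$, and let $\Omega$ be the set where none vanishes. For generic $\sigma\in\mathbb C^r$, the equation $\sum_i\sigma_i\nabla g_i/g_i=0$ has exactly $(-1)^m\operatorname{Eu}(\Omega)$ solutions in $\Omega$.

In Fact B, constant functions contribute nothing, and proportional functions simply add their weights.

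The first lemma removes the conjugation from (3).

**Lemma 1.** For generic $(s,\tilde s)$, the system
$$(w+ZI)\circ\tilde I=s,\qquad(w+Z\tilde I)\circ I=\tilde s\tag{4}$$
also has $N$ solutions.

*Proof.* Consider the subspaces of $\mathbb C^{2m+1}$
$$U=\{(x_0,\ wx_0+ZI,\ I)\},\qquad U'=\{(\tilde x_0,\ \tilde I,\ w\tilde x_0+Z\tilde I)\}.$$
The count in Fact A is unchanged when $p$ is scaled, so we may take $p=(1,s,\tilde s)$. Each class then has exactly one representative with $x_0=\tilde x_0=1$. Thus $(U,U')$ gives the solutions of (4), and $(U,\overline{U'})$ gives those of (3). A subspace and its complex conjugate have the same matroid. ∎

Next we add a linear term to Fact B. In our application that term is not in general position, so we give a proof that does not require it to be.

**Lemma 2.** Let $g_i$ and $\Omega$ be as in Fact B, and let $\ell$ be a nonzero linear function. For generic $\sigma$, the number $D$ of solutions in $\Omega$ of
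$$\nabla\ell+\sum_i\sigma_i\nabla g_i/g_i=0\tag{5}$$
is constant. For all but finitely many $\eta\in\mathbb C$, it equals $(-1)^m\operatorname{Eu}(\Omega_\eta)$, where $\Omega_\eta=\Omega\setminus\{\ell+\eta=0\}$.

*Proof.* Let
$$\mathcal W=\Big\{(x,\sigma,\lambda)\in\Omega\times\mathbb C^{r}\times\mathbb C:\ \lambda\nabla\ell+\sum_i\sigma_i\nabla g_i/g_i(x)=0\Big\}.$$
Since the gradients span, $\mathcal W$ is a vector bundle over $\Omega$. It is smooth and irreducible of dimension $r+1$. Hence the maps $F=(\sigma,\lambda)$ and $F_\eta=(\sigma,\lambda(\ell+\eta))$ from $\mathcal W$ to $\mathbb C^{r+1}$ have generic fibers of constant finite size.

By homogeneity in $(\sigma,\lambda)$, that size is $D$ for $F$. For $F_\eta$ it is $D_\eta=(-1)^m\operatorname{Eu}(\Omega_\eta)$, by Fact B applied to $g_1,\dots,g_r,\ell+\eta$. The intersection pattern of these hyperplanes, and hence $D_\eta$, is the same for all but finitely many $\eta$. It is therefore enough to show that $D_\eta=D$ for infinitely many integers $\eta$.

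Fix $\sigma$ with two properties:

- The slice of $\mathcal W$ over $\sigma$ is a smooth curve, possibly disconnected or empty.
- For each of the maps $F$ and $F_\eta$, $\eta\in\mathbb Z$, the fiber over $(\sigma,t)$ has the generic size for generic $t$.

Such a $\sigma$ exists because only countably many proper algebraic sets are excluded. Then $D$ and $D_\eta$ are the numbers of poles, with multiplicity, of $\lambda$ and of $\lambda\ell+\eta\lambda$ on the smooth completion of the curve.

We claim that at each point the pole order of $\lambda\ell$ is at most that of $\lambda$, taking the order to be zero where a function is finite. This is clear where $\ell$ is finite.

Suppose $\ell$ has a pole of order $k\ge1$. Let $K$ index those $g_i$ with a pole of order at least $k$. Then $\nabla\ell$ is not in the span of $\{\nabla g_i:i\notin K\}$, since otherwise $\ell$ would be an affine combination of functions of smaller pole order. Choose $\xi$ with $\xi^{\mathsf T}\nabla\ell=1$ and $\xi^{\mathsf T}\nabla g_i=0$ for $i\notin K$. The equation of $\mathcal W$ gives
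$$\lambda\ell=-\sum_{i\in K}\sigma_i\,(\xi^{\mathsf T}\nabla g_i)\,\frac{\ell}{g_i},$$
which is finite at the point. This proves the claim.

It follows that $\lambda\ell+\eta\lambda$ and $\lambda$ have the same poles with the same orders, unless leading terms cancel. Each of the finitely many poles of $\lambda$ excludes at most one $\eta$. ∎

**Definition 1.** For $R,C\subseteq\mathcal D$, we say that $C$ *nulls* $R$ if some current vector $I$ supported on $C$ gives $(w+ZI)_e=0$ for all $e\in R$. Equivalently, $w_R\in\operatorname{range}Z_{RC}$. The ordered pair $(R,C)$ is *mutual* if each set nulls the other.

**Theorem 1.** For every reciprocal network satisfying Assumption 1, the number of complex solutions at generic injections is
$$N=\sum_{(R,C)\ \text{mutual}}(-1)^{|R|+|C|}.\tag{6}$$

*Proof.* By Lemma 1 we may count the solutions of (4). Put $u=w+ZI$ and substitute $\tilde I_e=s_e/u_e$. Since $Z$ is symmetric, the remaining equations are
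$$w_{e'}+\sum_e\frac{s_eZ_{ee'}}{u_e}-\frac{\tilde s_{e'}}{I_{e'}}=0\qquad(e'\in\mathcal D).$$
This is (5) in the variable $I$, with $\ell=w^{\mathsf T}I$, the $2m$ functions $u_e$ and $I_e$, and weights $\sigma=(s,-\tilde s)$. By Lemma 2, $N=(-1)^m\operatorname{Eu}(\Omega_\eta)$ for generic $\eta$.

Let $H_{RC}$ be the affine space on which $u_e=0$ for $e\in R$ and $I_e=0$ for $e\notin C$. The Euler characteristic of complex varieties is additive, so inclusion–exclusion gives
$$\operatorname{Eu}(\Omega_\eta)=\sum_{R,C}(-1)^{|R|+m-|C|}\operatorname{Eu}\big(H_{RC}\setminus\{\ell+\eta=0\}\big).$$
A nonempty affine space has Euler characteristic $1$. For generic $\eta$, the last factor is therefore $1$ if $H_{RC}$ is nonempty and $\ell$ is constant on it, and $0$ otherwise.

The space $H_{RC}$ is nonempty exactly when $C$ nulls $R$. In that case, $\ell$ is constant on it exactly when $w_C^{\mathsf T}$ vanishes on $\ker Z_{RC}$. This means $w_C\in\operatorname{range}Z_{RC}^{\mathsf T}=\operatorname{range}Z_{CR}$, that is, $R$ nulls $C$. ∎

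**Remark 1.** The proof uses only that $Z=Z^{\mathsf T}$ and $w_e\neq0$. It applies unchanged to missing phases, explicit neutral conductors and single-phase PQ networks. For unstructured generic $Z$ and $w$, the mutual pairs are those with $|R|=|C|$, and (6) gives the classical $\binom{2m}{m}$.

### B. Generic Admittances

We now let the symmetric matrices $y_{jk}$ and $y_j$ be generic. Assumption 1 then holds, because it holds when all $y_{jk}=\mathrm{Id}$ and all $y_j=0$.

For $S\subseteq\mathcal D_j$, let $S^\perp=\{x\in\mathbb C^3:\gamma_e^{\mathsf T}x=0\text{ for }e\in S\}$. The *connection polynomial* of bus $j$ is
$$\chi_j(q)=\sum_{S\subseteq\mathcal D_j}(-1)^{|S|}q^{\dim S^\perp}=\sum_{i=0}^3c_j(i)\,q^i.\tag{7}$$
View the legs as edges of a graph on the three phases and ground. By Whitney's expansion, $q\chi_j(q)$ is the chromatic polynomial of that graph. A full wye, a full delta and both together give
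$$\chi_{\rm Y}=(q-1)^3,\qquad\chi_\Delta=q(q-1)(q-2),\qquad\chi_{{\rm Y}\Delta}=(q-1)(q-2)(q-3).$$

The topology enters through a matching problem. Place $\alpha_j$ units of supply and $\beta_j$ units of demand at each bus $j$. A supply unit may be matched to a demand unit at the same bus or at an adjacent bus. Let $\nu(\alpha,\beta)$ be the size of a maximum matching.

**Lemma 3.** Let $\mathcal A_j,\mathcal B_j\subseteq\mathbb C^3$ be subspaces of dimensions $\alpha_j,\beta_j$, for $0\le j\le n$. For generic admittances, the bilinear form $a^{\mathsf T}Yb$ on $\bigoplus_j\mathcal A_j\times\bigoplus_j\mathcal B_j$ has rank $\nu(\alpha,\beta)$.

*Proof.* Choose a basis of each subspace. A nonzero term of a nonzero minor is a matching, so the rank is at most $\nu$. It remains to attain $\nu$ once. Since the shunts are free, the blocks $Y_{jj}$ and $Y_{jk}$, $j\sim k$, are independent symmetric matrices.

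Take a maximum matching with as many same-bus pairs as possible. Say its $i$th pair has supply at bus $j_i$ and demand at bus $k_i$. The arcs $j_i\to k_i$ with $j_i\ne k_i$ contain no directed cycle, because the pairs along a cycle could be replaced by same-bus pairs. So there are integers $h(j)$ with $h(j_i)<h(k_i)$ whenever $j_i\neq k_i$.

Choose generic vectors $\xi_i\in\mathbb C^3$ and a number $t>0$. For each $i$, add $t^{h(k_i)-h(j_i)}\xi_i\xi_i^{\mathsf T}$ to the blocks $(j_i,k_i)$ and $(k_i,j_i)$, doing so only once if $j_i=k_i$. This defines an admissible $Y$.

The substitution $a_j\mapsto t^{h(j)}a_j$, $b_k\mapsto t^{-h(k)}b_k$ preserves the rank. After it, the term in block $(j_i,k_i)$ has coefficient $1$, and its mirror image has coefficient $t^{2(h(k_i)-h(j_i))}$. As $t\to0$, the form tends to
$$\sum_{i=1}^{\nu}(\xi_i^{\mathsf T}a_{j_i})(\xi_i^{\mathsf T}b_{k_i}).$$
At most $\alpha_j$ of the generic functionals on the left act on $\mathcal A_j$, so the left factors are linearly independent. The same holds on the right. The limit has rank $\nu$, and hence so does the form for small $t$. ∎

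**Definition 2.** A pair $\alpha,\beta\in\{0,1,2,3\}^n$, with no units at bus $0$, is *saturated* if neither adding one supply unit at bus $0$ nor adding one demand unit there increases $\nu(\alpha,\beta)$.

**Theorem 2.** For generic admittances on $\mathcal G$ and generic injections, the number of complex solutions is
$$N_{\mathcal G}=\sum_{(\alpha,\beta)\ \text{saturated}}\ \prod_{j=1}^nc_j(\alpha_j)\,c_j(\beta_j).\tag{8}$$
For all reciprocal admittances on $\mathcal G$ and all injections, there are at most $N_{\mathcal G}$ isolated complex solutions, counted with multiplicity.

*Proof.* Given $R$ and $C$, put $\mathcal A_j=(R\cap\mathcal D_j)^\perp$ and $\mathcal B_j=(C\cap\mathcal D_j)^\perp$ for $j\ge1$, and $\mathcal A_0=\mathcal B_0=\{0\}$.

The set $C$ nulls $R$ exactly when some $V$ with $V_0=V_{\rm ref}$ satisfies, for all $j\geq1$,
$$V_j\in\mathcal A_j,\qquad(YV)_j\in\operatorname{span}\{\gamma_e:e\in C\cap\mathcal D_j\}.$$
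The second condition says that $V^{\mathsf T}Yb=0$ for all $b\in\bigoplus\mathcal B_j$. Hence $C$ nulls $R$ exactly when enlarging $\mathcal A_0$ to $\mathbb CV_{\rm ref}$ leaves the rank of $a^{\mathsf T}Yb$ unchanged. By the symmetry of $Y$, the set $R$ nulls $C$ exactly when the same is true for $\mathcal B_0$.

Apply Lemma 3 to these finitely many choices of subspaces. It shows that $(R,C)$ is mutual exactly when the dimensions $(\alpha,\beta)$ are saturated. Grouping the terms of (6) by dimension and using (7) gives (8).

For the bound, an isolated solution of multiplicity $k$ of a square polynomial system splits into $k$ nearby solutions, with multiplicity, under any small perturbation of the coefficients [16]. The data for which (2) has exactly $N_{\mathcal G}$ solutions, all nonsingular, are dense. ∎

A nonzero polynomial stays nonzero when some of its variables are restricted to imaginary values. So (8) is also exact for almost all passive lines with full, purely capacitive shunt matrices.

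**Corollary 1.** Write $\prod_{j=1}^n\chi_j(q)=\sum_kb_kq^k$. On any topology there are at most
$$\sum_kb_k^2$$
isolated complex solutions. Equality holds generically on the complete graph.

*Proof.* On the complete graph, $\nu=\min(\sum\alpha_j,\sum\beta_j)$. So a pair is saturated exactly when the two sums agree, and (8) becomes $\sum b_k^2$. Every other topology arises by setting some $y_{jk}$ to zero. ∎

With only wye connections, this is $\sum_k\binom{3n}{k}^2=\binom{6n}{3n}$, the bound of [1], [2] for the single-phase equivalent circuit. For a single line, the three connection types give
$$1+9+9+1=20,\qquad1+9+4=14,\qquad1+36+121+36=194.$$

### C. Radial Networks

Let $\mathcal G$ be a tree directed away from bus $0$. Matchings on a tree can be built greedily.

**Lemma 4.** Let $k$ be a leaf with parent $j$, and put $\delta=\alpha_k-\beta_k$. Some maximum matching contains all of the following:

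- $\min(\alpha_k,\beta_k)$ pairs within bus $k$;
- $\min(\delta^+,\beta_j)$ pairs with supply at $k$ and demand at $j$;
- $\min(\delta^-,\alpha_j)$ pairs with supply at $j$ and demand at $k$.

*Proof.* Suppose $k$ holds a supply unit $x$ and a demand unit $x'$ that a maximum matching does not pair. If both are matched, their partners lie at $k$ or $j$. We can then pair those partners with each other, and $x$ with $x'$. If only one is matched, we replace its pair by $(x,x')$. Remove this pair and repeat.

Bus $k$ is left with units of one kind, whose only possible partners are the opposite units at $j$. Suppose such units $x$ at $k$ and $x'$ at $j$ exist. Either $x$ is already matched to a unit at $j$, or we can rematch $x'$ to $x$. Remove the pair containing $x$ and repeat. ∎

Define the truncations $\chi_j^{[r]}(q)=\sum_ic_j(i)\,q^{(i-r)^+}$. Write $\mu[\delta]$ for the coefficient of $q^\delta$ in a Laurent polynomial $\mu$.

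**Algorithm 1** (Solution count on a radial network).

*Input:* the tree and the polynomials $\chi_1,\dots,\chi_n$.

1. Visit the buses $j\ge1$, children before parents, and set
$$\mu_j(q)=\sum_{(\delta_k)_{k:j\to k}}\Big(\prod_{k:j\to k}\mu_k[\delta_k]\Big)\,\chi_j^{[d_j^-]}(q)\,\chi_j^{[d_j^+]}(1/q).\tag{9}$$
Here $-3\le\delta_k\le3$, $d_j^+=\sum_{k:j\to k}\delta_k^+$ and $d_j^-=\sum_{k:j\to k}\delta_k^-$. At a leaf, $\mu_j=\chi_j(q)\chi_j(1/q)$.
2. Return $\prod_{k:0\to k}\mu_k[0]$.

**Theorem 3.** Algorithm 1 returns $N_{\mathcal G}$, and it can be carried out with $O(n)$ integer operations.

*Proof.* Fix $(\alpha,\beta)$ and remove the buses in the order of the algorithm, using Lemma 4. When bus $j$ becomes a leaf, its remaining supply minus its remaining demand is
$$\delta_j=(\alpha_j-d_j^-)^+-(\beta_j-d_j^+)^+.\tag{10}$$
This depends only on the subtree rooted at $j$.

An extra supply unit at bus $0$ increases $\nu$ by $\min(1,d_0^-)$, and an extra demand unit increases it by $\min(1,d_0^+)$. So $(\alpha,\beta)$ is saturated exactly when $\delta_k=0$ for every child $k$ of bus $0$.

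By (10) and induction, $\mu_j(q)$ is the sum of $q^{\delta_j}\prod_ic_i(\alpha_i)c_i(\beta_i)$ over all assignments on the subtree of $j$, with the product taken over that subtree. The returned value is therefore (8).

Only $\min(d_j^+,3)$ and $\min(d_j^-,3)$ matter in (9). The children can thus be absorbed one at a time into a $4\times4$ table, at constant cost per line. ∎

## IV. Physical Solutions

A count of complex solutions need not be attained by physical ones. For one delta device it is. In this section there is a single line and no shunt. We write $V=V_1$, $\omega=e^{2\pi\mathrm i/3}$ and $f=(1,\omega^{-1},\omega)^{\mathsf T}$.

**Theorem 4.** The largest number of nonsingular physical solutions for a line feeding a delta device is exactly $14$. It is attained by the balanced system
$$y_{01}=\mathrm{Id},\qquad V_{\rm ref}=f/5,\qquad s_{ab}=s_{bc}=s_{ca}=1,$$
and by all nearby reciprocal systems.

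*Proof.* Corollary 1 gives the upper bound. For the stated system, put $\epsilon=1/5$. Eliminating the currents from (2) gives
$$V=\epsilon f+\sum_e\gamma_e/\tilde u_e,\qquad\tilde V=\epsilon\bar f+\sum_e\gamma_e/u_e.$$
The entries of each vector sum to zero, so we may write $V=Af-B\bar f$ and $\tilde V=\tilde A\bar f-\tilde Bf$.

The leg voltages are constant multiples of $A+B$, $A+\omega B$ and $A+\omega^{-1}B$. Their product is therefore a constant multiple of $A^3+B^3$. Also $\sum_e\gamma_e/u_e=\nabla_V\log\prod_eu_e$. Using $f^{\mathsf T}f=0$ and $f^{\mathsf T}\bar f=3$, the equations become
$$\tilde A=\epsilon+\frac{A^2}{A^3+B^3},\quad\tilde B=\frac{B^2}{A^3+B^3},\quad A=\epsilon+\frac{\tilde A^2}{\tilde A^3+\tilde B^3},\quad B=\frac{\tilde B^2}{\tilde A^3+\tilde B^3}.\tag{11}$$

The first two equations give $A\tilde A+B\tilde B=\epsilon A+1$. The last two give the same sum as $\epsilon\tilde A+1$. Hence $\tilde A=A$. The first equation then forces $A\neq0$, and comparing it with the third gives $\tilde B^3=B^3$.

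If $B=0$, then $A^2=\epsilon A+1$. This has two real roots, which give two physical solutions.

Suppose $B\ne0$. The map $(B,\tilde B)\mapsto(\omega B,\omega^{-1}\tilde B)$ preserves (11) and takes physical solutions to physical solutions. Each orbit has three members, exactly one of which has $\tilde B=B$. For that member, (11) reduces to
$$B=A^3+B^3,\qquad A-\epsilon=A^2/B.$$
With $\tau=B/A$, this is equivalent to
$$A=\frac{\epsilon\tau}{\tau-1},\qquad\tau^4+\tau-25(\tau-1)^2=0.$$
The quartic takes the values $-25$, $2$ and $-7$ at $\tau=0,1,2$. It therefore has four distinct real roots, none equal to $0$ or $1$. Each gives real nonzero $A$ and $B$, and hence an orbit of three physical solutions.

There are thus exactly $2+4\cdot3=14$ complex solutions, all physical. By the multiplicity bound in Theorem 2, each is nonsingular. The implicit function theorem then extends them to nearby data. ∎

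The single-phase equivalent of one line has three non-slack nodes, for which the classical bound is $20$. This bound fails once both connections are present. The proof adapts the Morse-theoretic argument used for lossless networks in [1] and for point vortices in [17].

**Theorem 5.** Let $y_{01}$ be real and positive definite, and let all six legs be present with $s_e>0$. For almost every $V_{\rm ref}\in\mathbb C^3$, there are at least $24$ nonsingular physical solutions.

*Proof.* On $\mathcal M=\{V\in\mathbb C^3:u_e\neq0\text{ for all }e\}$, define
$$\Phi(V)=\tfrac12(V-V_{\rm ref})^{\mathsf H}y_{01}(V-V_{\rm ref})-\sum_es_e\log|u_e|.$$
Its critical point equation is $y_{01}(V-V_{\rm ref})=\sum_e\gamma_es_e/\bar u_e$, which is (1). Its sublevel sets are compact.

Varying $V_{\rm ref}$ adds an arbitrary real linear function to $\Phi$, up to a constant. By Sard's theorem, $\Phi$ is a Morse function for almost every $V_{\rm ref}$. It then has at least as many critical points as the sum of the Betti numbers of $\mathcal M$.

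The space $\mathcal M$ consists of the ordered quadruples of distinct points of $\mathbb C$ whose last point is $0$. Its Poincaré polynomial is $(1+t)(1+2t)(1+3t)$ [18], so that sum is $24$. ∎

## V. Examples

### A. Radial Feeders

Consider a path with the same connection type at every bus. Since $\chi(1)=0$, we have $\chi^{[r]}=0$ for $r\ge3$. Also $\mu_j[\delta]=\mu_j[-\delta]$. So (9) multiplies the vector $(\mu[0],-\mu[1],\mu[2])^{\mathsf T}$ by a fixed matrix $T$ at each bus, starting from $(1,0,0)^{\mathsf T}$. Thus $N_{\mathcal G}=(T^n)_{11}$, where
$$T_{\rm Y}=\begin{bmatrix}20&28&8\\15&22&7\\6&10&4\end{bmatrix},\quad T_\Delta=\begin{bmatrix}14&18&4\\9&16&5\\2&9&4\end{bmatrix},\quad T_{{\rm Y}\Delta}=\begin{bmatrix}194&204&34\\138&139&23\\47&42&7\end{bmatrix}.$$

Table I lists values obtained from the formulas. The fork has lines $0\to1$, $1\to2$ and $1\to3$. The growth rate is the largest eigenvalue of $T$, rounded.

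**Table I. Generic number of complex solutions.**

| Network | Wye | Delta | Both |
|---|---:|---:|---:|
| One line | 20 | 14 | 194 |
| Path, $n=2$ | 868 | 366 | 67,386 |
| Path, $n=3$ | 38,528 | 10,632 | 23,186,286 |
| Fork, $n=3$ | 36,764 | 10,472 | 22,147,556 |
| Complete graph, $n=3$ | 48,620 | 10,856 | 37,919,180 |
| Growth per bus on a path | 44.4 | 29.6 | 344.1 |

As an independent check, the five wye counts agree with the adjacency polytope volumes obtained by counting draconian sequences [6], with the slack bus treated as one node.

Applying the classical bound to the leg equations (3) gives $\binom{2m}{m}$, whose growth rates are $64$, $64$ and $4096$. The table also shows that the count depends on the shape of the tree, whereas all single-phase trees have the generic count $2^n$.

### B. A Transposed Line

Theorem 1 also detects special structure in the admittances. Take one line with all six legs, no shunt, $V_{\rm ref}=f$, and impedance $z=\mathrm{Id}+\theta\mathbf 1\mathbf 1^{\mathsf T}$, where $\theta>0$ and $\theta\ne1$.

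Let $\mathcal F,\mathcal F'\subseteq\mathbb R^3$ be the spans of the connection vectors of $R$ and $C$. The real vectors $x$ with $x^{\mathsf T}f=0$ are the multiples of $\mathbf 1$. Hence $C$ nulls $R$ exactly when
$$\mathcal F\cap(z\mathcal F')^\perp\subseteq\mathbb R\mathbf 1.$$
The planes that occur have nonzero $0/1$ vectors as normals, so the only span containing $\mathbf 1$ is $\mathbb R^3$. There are therefore two kinds of mutual pair.

- **The spans have equal dimension and $z$ pairs them nondegenerately.** All pairs of equal dimension together have weight $194$ in (6). Two planes with normals $p,p'$ always qualify, since $p^{\mathsf T}z^{-1}p'=p^{\mathsf T}p'-\frac{\theta}{1+3\theta}(\mathbf 1^{\mathsf T}p)(\mathbf 1^{\mathsf T}p')\ne0$. Two lines fail only for a wye leg and the opposite delta leg. This removes six ordered pairs of weight $1$.
- **The spans are $\mathbb R^3$ and $\mathbf 1^\perp$, in either order.** The signed numbers of leg sets with these spans are $-6$ and $2$, so these pairs contribute $-24$.

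The line thus has $194-6-24=164$ solutions at generic injections.

## VI. Discussion and Future Work

Our results have three limitations. First, Theorems 1–3 count complex solutions and ignore voltage limits. We determined the physical maximum only for one delta device, using an example far beyond normal loading. For one line with both connections, we know only that the maximum number of nonsingular physical solutions lies between $24$ and $194$.

Second, formula (6) has up to $4^m$ terms. Algorithm 1 is fast, but it is guaranteed exact only for generic lines and shunts, and otherwise gives an upper bound. A fast exact rule for feeders without shunts remains open.

Third, we have counted solutions without computing them. The proof suggests one way to do so. Take generic real admittances, a real $V_{\rm ref}$, and generic $s>0>\tilde s$ in (4). Following [13], multiply (5) by $v^{\mathsf T}$, where $v=\operatorname{Im}I$, and take imaginary parts. This gives
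$$\sum_i\sigma_i\,(v^{\mathsf T}\nabla g_i)^2/|g_i|^2=0,$$
so $v=0$. All $N_{\mathcal G}$ solutions of this instance are therefore real. Each maximizes the strictly concave function $\ell+\sum_i\sigma_i\log|g_i|$ on a polyhedron where the signs of the $g_i$ are fixed. Convex programs could thus supply the start points of a homotopy with exactly $N_{\mathcal G}$ paths. We have not tested this approach.

## VII. Conclusion

We determined the number of complex solutions of the three-phase power flow equations with wye and delta connections. Reciprocity reduces the count to an Euler characteristic, which gives an exact formula for each network. For generic admittances the formula is governed by the chromatic polynomials of the connections, and on radial networks it becomes a single backward sweep. For one delta device all 14 solutions can be physical, and with both connections the physical solutions can outnumber the classical bound.
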